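\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Regret Lower Bound for a Linear Bandit driven by a Linear Gaussian Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gornet, Mo, and Sinopoli bounded from below the regret of a linear bandit whose parameter is the state of a known Linear Gaussian Dynamical System (LGDS). Their proof uses dynamic programming and treats the Kalman prediction as Gaussian, which it need not be when actions depend on past rewards. We prove the bound in a few lines, one round at a time. Adding suitable noise to the prediction makes it exactly Gaussian and leaves the expected reward unchanged. The proof covers every adaptive policy and every compact set of unit actions. The original theorem also has a limiting form, which is false as printed because it ignores the transient. We prove that form exactly in steady state, and up to a sublinear term in general.
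\end{abstract}

\begin{IEEEkeywords}
Non-stationary bandits, Kalman filters, regret lower bounds
\end{IEEEkeywords}

\section{Introduction}

In a Stochastic Multi-Armed Bandit (SMAB) \cite{LS}, a learner repeatedly picks an action and sees only the reward of that action. If the environment drifts, then old rewards lose their value and exploration never settles which action is best. Gornet, Mo, and Sinopoli \cite{GMS} studied this effect in a linear bandit whose parameter is the state of a known Linear Gaussian Dynamical System (LGDS). Our subject is their main theorem on the difficulty of this environment, \cite[Theorem~2]{GMS}. It bounds regret from below using the covariance of the state and a floor on the error covariance of the Kalman filter.

The proof in \cite{GMS}, the only earlier one known to us, sets up a dynamic program, invokes a separate theorem on its value function, computes the covariance of the Kalman prediction, and iterates backward in time. On the way it takes the prediction to be Gaussian. That step fails for adaptive policies. We use none of these steps. Instead we compare the state with one auxiliary vector, whose law is read off from its characteristic function.

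This paper contributes the following.
\begin{itemize}
\item We give a short proof of the lower bound of \cite{GMS} for all adaptive and randomized policies. The action set may be any compact subset of the sphere, and the floor may vary with time.
\item We show that the limiting form of the bound needs either a steady-state hypothesis or an error term, and we prove it in both versions.
\item We deduce a linear lower bound for finitely many actions. It replaces the formula of \cite[Theorem~3]{GMS}, which fails under rescaling.
\end{itemize}

Section~\ref{sec:problem} defines the environment and recalls the Kalman filter. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} compares them with the original statements, and Section~\ref{sec:conclusion} concludes.

\subsection{Works Related to the Lower Bound}

Slivkins and Upfal \cite{SU} showed that linear regret is unavoidable when rewards follow Brownian motions. Bogunovic, Scarlett, and Cevher \cite[Theorem~4.1]{BSC} proved a linear lower bound for time-varying Gaussian processes by revealing the previous reward function to the learner. In our setting, that device handles the particular floor given by the process noise covariance. The greedy policy for the LGDS environment is analyzed in \cite{KODE}.

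The Kalman filter remains exact when the measurement matrices depend on past observations; see Chen, Kumar, and van Schuppen \cite{CKS}. The effect of such dependence on optimal control is studied by Maynard-Zhang et al.\ \cite{MZ}.

The idea of completing a random vector to a Gaussian is not ours. Eldan and Lehec \cite[Proposition~8]{EL} attribute it to Maurey, for martingales with bounded quadratic variation. Bizeul and Klartag \cite[Proposition~3.1]{BK} give a proof by characteristic functions, and Ercan \cite[Theorem~4.8]{Er} gives a version for adaptive increments. We adapt this idea to a floor on the filter's error covariance. Here no martingale argument is needed, since the law of the state is Gaussian and does not depend on the policy.

\smallskip
\noindent\textbf{Notation:} We write $\langle x,y\rangle=x^\top y$, $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\succeq$ for the semidefinite order. Gaussian laws $\N(\mu,\Sigma)$ may be degenerate. The vector $\nu\sim\N(0,I_d)$ is independent of everything else.

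\section{Problem Formulation}\label{sec:problem}

The state $z_t\in\mathbb{R}^d$ and the reward $X_t\in\mathbb{R}$ obey
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t, \quad z_0\sim\N(0,\Sigma_0),\\
X_t=\langle a_t,z_t\rangle+\eta_t.
\end{cases}
\end{equation}
Here $\xi_t\sim\N(0,Q)$ and $\eta_t\sim\N(0,\sigma^2)$ with $\sigma>0$. The initial state and all noise terms are independent. Actions do not enter the dynamics, so under every policy
\[
z_t\sim\N(0,Z_t),\quad Z_{t+1}=\Gamma Z_t\Gamma^\top+Q,\quad Z_0=\Sigma_0 .
\]

\begin{assumption}\label{as:actions}
The action set $\A$ is a nonempty compact subset of the unit sphere $\mathbb{S}^{d-1}$.
\end{assumption}

Let $\F_{t-1}$ be generated by $X_0,\dots,X_{t-1}$ and by a random seed independent of the system. A \emph{policy} is any choice of $\F_{t-1}$-measurable actions $a_t\in\A$. As in \cite{GMS}, round $0$ is observed but not scored. (To omit that observation, put $a_0=0$.)

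For $x\in\mathbb{R}^d$ and $S\succeq0$, define
\[
h(x)\triangleq\max_{a\in\A}\langle a,x\rangle,\qquad
w(S)\triangleq\E\big[h(S^{1/2}\nu)\big].
\]
The best action in round $t$ has expected reward $\E[h(z_t)]=w(Z_t)$. Regret is therefore
\begin{equation}\label{eq:regret}
R_n=\sum_{t=1}^n\Big(w(Z_t)-\E\langle a_t,z_t\rangle\Big).
\end{equation}

\begin{remark}\label{rem:sphere}
For $\A=\mathbb{S}^{d-1}$ we have $h(x)=\|x\|$ and $w(S)=\E\sqrt{\nu^\top S\nu}$. This is the case of \cite[Theorem~2]{GMS}.
\end{remark}

\subsection{State Prediction: Kalman Filter}

We abbreviate the prediction $\hat z_{t|t-1}$ and its error covariance $P_{t|t-1}$ to $\hat z_t$ and $P_t$. Starting from $\hat z_0=0$ and $P_0=\Sigma_0$, and writing $v_t=a_t^\top P_ta_t+\sigma^2$, they satisfy
\begin{equation}\label{eq:kalman}
\begin{cases}
\hat z_{t+1}=\Gamma\hat z_t+\Gamma P_ta_t\big(X_t-\langle a_t,\hat z_t\rangle\big)/v_t,\\
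P_{t+1}=\Gamma\big(P_t-P_ta_ta_t^\top P_t/v_t\big)\Gamma^\top+Q .
\end{cases}
\end{equation}
Both $\hat z_t$ and $P_t$ are random in general. We need only the standard property of the filter \cite{CKS}, and include its proof for completeness.

\begin{lemma}\label{lem:kalman}
Under any policy, the conditional law of $z_t$ given $\F_{t-1}$ is $\N(\hat z_t,P_t)$.
\end{lemma}

\begin{proof}
This holds for $t=0$; assume it for $t$. Given $\F_{t-1}$, the action $a_t$ is fixed and $z_t,\xi_t,\eta_t$ are independent Gaussians. Hence $(z_{t+1},X_t)$ is conditionally Gaussian, with mean $(\Gamma\hat z_t,\langle a_t,\hat z_t\rangle)$ and covariance
\[
\begin{pmatrix}\Gamma P_t\Gamma^\top+Q&\Gamma P_ta_t\\ a_t^\top P_t\Gamma^\top&v_t\end{pmatrix}.
\]
Conditioning further on $X_t$ gives \eqref{eq:kalman}.
\end{proof}

\section{Lower Bounds on Regret}\label{sec:lower}

We state the main theorem first and then apply it to finite action sets.

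\begin{theorem}\label{thm:main}
Fix any policy.
\begin{enumerate}
\item[(a)] Let $P'_1,\dots,P'_n$ be deterministic symmetric matrices with $P_t\succeq P'_t$ almost surely. Then $Z_t\succeq P'_t$ and
\begin{equation}\label{eq:main}
R_n\ge\sum_{t=1}^n\Big(w(Z_t)-w(Z_t-P'_t)\Big).
\end{equation}
In particular, in steady state, where $Z_t=Z$ and $P'_t=P$ for all $t$,
\begin{equation}\label{eq:steady}
R_n\ge n\big(w(Z)-w(Z-P)\big).
\end{equation}
\item[(b)] If $Z_t\to Z$, and $P_t\to P$ in probability for a deterministic matrix $P$, then $Z\succeq P$ and
\begin{equation}\label{eq:limit}
R_n\ge n\big(w(Z)-w(Z-P)\big)-o(n).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $t$ and set
\[
y\triangleq\hat z_t+(P_t-P'_t)^{1/2}\nu .
\]
Given $\F_{t-1}$, the vectors $y$ and $z_t$ are Gaussian with the same mean, and their covariances differ by the \emph{deterministic} matrix $P'_t$. Their conditional characteristic functions thus differ by a deterministic factor. Taking expectations,
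\begin{equation}\label{eq:cf}
\E\, e^{i\langle s,y\rangle}
=e^{s^\top P'_ts/2}\,\E\, e^{i\langle s,z_t\rangle}
=e^{-s^\top(Z_t-P'_t)s/2}
\end{equation}
for all $s\in\mathbb{R}^d$. The left side has modulus at most one, so $Z_t\succeq P'_t$, and $y\sim\N(0,Z_t-P'_t)$. Since $a_t$ is $\F_{t-1}$-measurable and the conditional means agree,
\[
\E\langle a_t,z_t\rangle=\E\langle a_t,y\rangle\le\E[h(y)]=w(Z_t-P'_t).
\]
Substituting into \eqref{eq:regret} gives \eqref{eq:main}.

(b) Conditioning on $\F_{t-1}$ as before gives
\[
\E\big[e^{i\langle s,\hat z_t\rangle}e^{-s^\top P_ts/2}\big]=e^{-s^\top Z_ts/2}.
\]
By bounded convergence, replacing $P_t$ with $P$ changes the left side by $o(1)$. Hence $\E\, e^{i\langle s,\hat z_t\rangle}\to e^{-s^\top(Z-P)s/2}$, so $Z\succeq P$ and $\hat z_t$ converges in law to $\N(0,Z-P)$. The function $h$ is continuous with $|h(x)|\le\|x\|$, and $\E\|\hat z_t\|^2\le\tr Z_t$ is bounded. By uniform integrability,
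\[
\E\langle a_t,z_t\rangle=\E\langle a_t,\hat z_t\rangle\le\E[h(\hat z_t)]\longrightarrow w(Z-P).
\]
Since also $w(Z_t)\to w(Z)$, summing in \eqref{eq:regret} gives \eqref{eq:limit}.
\end{proof}

Take $\A=\mathbb{S}^{d-1}$ and a constant floor $P'$. By Remark~\ref{rem:sphere}, inequality \eqref{eq:main} becomes
\[
R_n\ge\sum_{t=1}^n\Big(\E\sqrt{\nu^\top Z_t\nu}-\E\sqrt{\nu^\top(Z_t-P')\nu}\Big),
\]
which is exactly the bound \cite[Eq.~(13)]{GMS}. Inequalities \eqref{eq:steady} and \eqref{eq:limit} are the valid forms of its limiting version \cite[Eq.~(15)]{GMS}; see Subsection~\ref{sec:transient}.

The bound \eqref{eq:main} can be attained. For $d=1$ and $\A=\{\pm1\}$ the variance $P_t$ is deterministic, and the greedy policy gives equality with $P'_t=P_t$.

\begin{remark}\label{rem:linear}
On the sphere, linear growth can be made explicit. By \eqref{eq:kalman}, $Q$ is a floor for every policy and every $t\ge1$. Suppose $Q\ne0$, and put $q=\nu^\top Q\nu$ and $x=\nu^\top Z_t\nu$. Then $\sqrt{x}-\sqrt{x-q}\ge q/(2\sqrt{x})$, and
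\[
\E[qx]=\tr Q\,\tr Z_t+2\tr(QZ_t)\le3\tr Q\,\tr Z_t .
\]
Jensen's inequality for $x^{-1/2}$, under the probability density $q/\tr Q$, now gives
\[
R_n\ge\sum_{t=1}^n\frac{\tr Q}{2\sqrt{3\tr Z_t}} .
\]
This grows linearly when $\rho(\Gamma)<1$, since $Z_t$ is then bounded.
\end{remark}

Next let $\A$ consist of $k\ge2$ distinct vectors, stacked as the rows of $C\in\mathbb{R}^{k\times d}$. The \emph{Kalman Oracle} of \cite{GMS} sees all $k$ noisy rewards after each round and acts greedily. Its steady-state error covariance $P_\A\succeq0$ solves
\begin{multline}\label{eq:are}
P_\A=\Gamma P_\A\Gamma^\top+Q\\
-\Gamma P_\A C^\top\big(CP_\A C^\top+\sigma^2I_k\big)^{-1}CP_\A\Gamma^\top .
\end{multline}

\begin{theorem}\label{thm:finite}
Let $\rho(\Gamma)<1$, let $(\Gamma,Q^{1/2})$ be controllable, and let the state be stationary, so that $\Sigma_0=Z=\Gamma Z\Gamma^\top+Q$. Then every policy satisfies $R_n\ge n\Delta$, where
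\[
\Delta\triangleq w(Z)-w(Z-P_\A)>0 .
\]
Moreover, $\Delta$ is the steady-state regret per round of the Kalman Oracle.
\end{theorem}

\begin{proof}
With $B=P_\A^{1/2}$, the matrix inversion lemma turns \eqref{eq:are} into
\[
P_\A=\Gamma B\big(I_d+\sigma^{-2}BC^\top CB\big)^{-1}B\Gamma^\top+Q .
\]
So $P_\A v=0$ forces $Qv=0$ and $P_\A\Gamma^\top v=0$. Iterating, $Q(\Gamma^\top)^jv=0$ for all $j\ge0$, and controllability gives $v=0$. Thus $P_\A\succ0$.

Iterating $P_\A\preceq\Gamma P_\A\Gamma^\top+Q$ gives $P_\A\preceq Z=P_0$. If $P_t\succeq P_\A$, then, because $a_ta_t^\top\preceq C^\top C$,
\begin{align*}
P_{t+1}&=\Gamma\big(P_t^{-1}+\sigma^{-2}a_ta_t^\top\big)^{-1}\Gamma^\top+Q\\
&\succeq\Gamma\big(P_\A^{-1}+\sigma^{-2}C^\top C\big)^{-1}\Gamma^\top+Q=P_\A .
\end{align*}
Hence $P_\A$ is a floor, and \eqref{eq:steady} gives $R_n\ge n\Delta$.

Finally, the oracle's measurement matrix is fixed. In steady state its prediction $\tilde z\sim\N(0,Z-P_\A)$ and its error $e\sim\N(0,P_\A)$ are therefore independent. If $\tilde a$ maximizes $\langle a,\tilde z\rangle$, its regret per round is
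\[
\E\big[h(\tilde z+e)-\langle\tilde a,\tilde z+e\rangle\big]=w(Z)-w(Z-P_\A).
\]
The integrand is nonnegative. It is positive when $\tilde z+e$ lies in the open half-space where a given second action beats $\tilde a$. This has positive probability given $\tilde z$, since $P_\A\succ0$. So $\Delta>0$.
\end{proof}

\section{Discussion of the Original Statements}\label{sec:discussion}

The examples in this section are not used in the proofs. They explain why our argument and statements differ from those of \cite{GMS}. Below, $e_1,e_2$ is the standard basis of $\mathbb{R}^2$.

\subsection{The Prediction Need Not Be Gaussian}

Equation (18) of \cite{GMS} rests on representing $\hat z_t$ as a centered Gaussian vector. Take $\Gamma=I_2/2$, $\Sigma_0=Q=I_2$, and $a_0=e_1$. Play $a_1=e_1$ if $X_0>0$, and $a_1=e_2$ otherwise. By \eqref{eq:kalman}, the second coordinate of $\hat z_2$ is zero in the first case and a nonzero multiple of $X_1$ in the second. It vanishes with probability exactly $1/2$, so it is not Gaussian. The vector $y$ in \eqref{eq:cf} is Gaussian regardless.

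\subsection{The Transient Cannot Be Dropped}\label{sec:transient}

As printed, \cite[Eq.~(15)]{GMS} asserts \eqref{eq:steady} assuming only $\rho(\Gamma)<1$, $Z_t\to Z$, and $P_t\to P$. This can fail for every $n$. Take $\A=\mathbb{S}^1$, $\Sigma_0=0$, and the controllable system
\[
\Gamma=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},
\]
and always play $e_2$. Then \eqref{eq:kalman} gives $P_1=Z_1=Q$ and $P_t=Z_t=I_2$ for $t\ge2$. Thus $P=Z=I_2$, and the constant floor $P'=Q$ is valid. All expected rewards are zero, so
\begin{align*}
R_n&=\sqrt{2/\pi}+(n-1)\sqrt{\pi/2}\\
&<n\sqrt{\pi/2}=n\big(w(Z)-w(Z-P)\big).
\end{align*}
Some correction, such as the steady-state hypothesis in \eqref{eq:steady} or the error term in \eqref{eq:limit}, is therefore necessary.

\subsection{The Formula for Finitely Many Actions}

For $k$ actions $b_1,\dots,b_k$, \cite[Theorem~3]{GMS} claims
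\begin{equation}\label{eq:old}
R_n\ge n\sum_{i,j}\sqrt{\frac{2(b_j-b_i)^\top Z(b_j-b_i)}{\tr(\Psi_{i|j})^{2k-2}\det\tilde\Sigma_{i|j}}}.
\end{equation}
Here $\tilde\Sigma_{i|j}$ is a conditional covariance matrix of order $k-1$, and the blocks of $\Psi_{i|j}$ are products of $\tilde\Sigma_{i|j}^{-1}$ with scale-free regression matrices. (Following the proof there, we read its undefined symbols $\tilde Z$ and $\Sigma_{i|j}$ as $Z-P_\A$ and $\tilde\Sigma_{i|j}$.)

Multiply $\Sigma_0$, $Q$, and $\sigma^2$ by $\lambda^2$. Then $Z$ and $\tilde\Sigma_{i|j}$ scale by $\lambda^2$ and $\Psi_{i|j}$ by $\lambda^{-2}$, so the right side of \eqref{eq:old} scales by $\lambda^k$. But every policy has $R_n\le2\sum_{t=1}^n\E\|z_t\|$, which scales by $\lambda$. For $k\ge2$, \eqref{eq:old} thus fails for large $\lambda$ whenever its right side is positive and finite. An instance is $d=1$, $\A=\{\pm1\}$, $Q>0$, and $0<|\Gamma|<1$, where $\tilde\Sigma_{i|j}=4P_\A(Z-P_\A)/Z>0$.

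The proof in \cite{GMS} derives \eqref{eq:old} as an estimate of the Kalman Oracle's regret. Theorem~\ref{thm:finite} gives the exact value of that regret and recovers the intended linear lower bound.

\section{Conclusion}\label{sec:conclusion}

The regret lower bound of Gornet, Mo, and Sinopoli follows from the single identity \eqref{eq:cf}. Any error covariance above the floor can be added to the prediction as noise. The result is a Gaussian vector whose law does not depend on the policy, and on which the policy earns the same expected reward. This replaces the dynamic programming argument, covers adaptive policies, and treats continuous and finite action sets together.

\end{document}
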